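\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,array}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\mca}{\mathcal{A}}
\newcommand{\mcb}{\mathcal{B}}
\newcommand{\mcd}{\mathcal{D}}
\newcommand{\mce}{\mathcal{E}}
\newcommand{\mcg}{\mathcal{G}}
\newcommand{\mch}{\mathcal{H}}
\newcommand{\mci}{\mathcal{I}}
\newcommand{\al}{\alpha}
\newcommand{\lam}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\ep}{\epsilon}
\newcommand{\ve}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\tz}{\theta_0}
\newcommand{\tv}{\tilde v}
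\newcommand{\te}{\tilde\epsilon}
\newcommand{\bE}{\bar E}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cil}{\xrightarrow{\mathcal L}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title[Boundary asymptotics for the GH mixed-effects model]
{Likelihood asymptotics up to the boundary for the generalized hyperbolic mixed-effects model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a mixed-effects location-scale model with generalized inverse Gaussian random effects, Fujinaga and Masuda proved local asymptotic normality at interior parameter values, together with the existence of an efficient local maximum point of the likelihood. Under explicit conditions on the design, we extend their theorem to the global maximum-likelihood estimator and to the gamma and inverse-gamma boundaries, for every value of the index $\lam_0$. On the boundary, local asymptotic normality holds if and only if $|\lam_0|\ge2$. For $|\lam_0|<2$, the log-likelihood ratio converges to the sum of independent Gaussian and Poissonian fields, and the vanishing parameter is estimated at rate $N^{1/|\lam_0|}$. For $|\lam_0|<1$, the location or the skewness coefficients are estimated at rate $N^{1/(2|\lam_0|)}$. Logarithmic factors appear at $|\lam_0|=1$ and $2$. We obtain the joint limit law of the estimator in each regime and show that the rates are optimal.
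\end{abstract}

\maketitle

\section{Introduction}

In longitudinal data, individuals often differ in their variability as well as in their level. The location-scale model of \cite{HMD} puts random effects into both, at the price of a likelihood that has to be integrated numerically. Fujinaga and Masuda \cite{FM} obtained an explicit likelihood by describing the $j$th response of the $i$th individual as
\begin{equation}\label{model}
Y_{ij}=x_{ij}^\top\beta+s(z_{ij},\al)v_i+\sqrt{v_i}\,\sigma(w_{ij},\tau)\ep_{ij},\qquad j\le n_i,\quad i\le N.
\end{equation}
Here the covariates $(x_{ij},z_{ij},w_{ij})$ are non-random, the functions $s$ and $\sigma>0$ are known, and the variables $\ep_{ij}\sim N(0,1)$ and $v_i$ are all independent. The random effect $v_i$ has the generalized inverse Gaussian law $GIG(\lam,\chi,\psi)$, with density
\[
Z(\lam,\chi,\psi)^{-1}v^{\lam-1}e^{-(\chi/v+\psi v)/2},\qquad v>0,
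\]
where $Z$ is the normalizing constant; $(\chi,\psi)$ is $(\delta^2,\gamma^2)$ in the notation of \cite{FM}. The vector $Y_i=(Y_{ij})_{j\le n_i}$ then has a generalized hyperbolic (GH) distribution.

The set of admissible $(\lam,\chi,\psi)$ is
\[
\mca=\{\chi>0,\ \psi>0\}\cup\{\lam>0,\ \chi=0,\ \psi>0\}\cup\{\lam<0,\ \chi>0,\ \psi=0\}.
\]
We call the three parts the \emph{interior}, the \emph{gamma face} and the \emph{inverse-gamma face}. The faces give the variance-gamma, Student and skew Student distributions, which are among the most used GH laws; see \cite{AH,ABDW}.

\subsection{Previous studies}

Theorem 2.3 of \cite{FM} gives the local asymptotic normality (LAN) of \eqref{model} and the existence of an asymptotically efficient local maximum point of the likelihood. It assumes that the Fisher information is nondegenerate and that the true value is interior. The authors point out that the problem is non-standard on the faces, and leave it there. For global consistency they refer to a thesis, noting that the conditions become involved. The later papers \cite{IMT,IM,DM} develop likelihood and quasi-likelihood theory for other mixed-effects models.

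The closest boundary results concern an \emph{observed} mixing variable. Yoshida and Yoshida \cite[Section 2.5]{YY} derive the limit law of the maximum-likelihood estimator (MLE) when a GIG law is fitted to a gamma sample, in the locally quadratic setting that goes back to \cite{Che,SL}. Kozubowski, Sarantsev and Spiker \cite{KSS} observe a gamma variable together with its normal mixture, so that $\chi=0$ is known. They find non-standard asymptotics for shape at most one, with a limit involving a stable subordinator for shape below one.

Infinite information has also been studied in other models. Poissonian limits for a density with a pole on the real line are classical \cite[Chapter VI]{IH}. A boundary point with infinite information in two-component mixtures is analyzed in \cite{BMX}. For unbounded multivariate variance-gamma densities, a leave-one-out likelihood is used in \cite{NC}. We are not aware of a limit theorem on the faces for the full GH likelihood, where $v_i$ is latent and all parameters are unknown.

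\subsection{Our objective}

We determine the limit of the likelihood ratio and of the global MLE in the interior and on both faces, for every value of $\lam_0$. In the interior we recover the theorem of \cite{FM}, with its information assumption replaced by an equivalent condition on the design. Table \ref{tab} gives the rates on the faces. They require some further conditions on the design (Assumption \ref{A3}); on the gamma face, for example, it is enough that $n_i>\max(4,\dim\beta)$ for all $i$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccccc}
\hline
 & $\ka>2$ & $\ka=2$ & $1<\ka<2$ & $\ka=1$ & $\ka<1$\\
\hline
$\eta$ & $\sqrt N$ & $\sqrt{N\log N}$ & $N^{1/\ka}$ & $N$ & $N^{1/\ka}$\\
$\phi$ & $\sqrt N$ & $\sqrt N$ & $\sqrt N$ & $\sqrt{N\log N}$ & $N^{1/(2\ka)}$\\
other parameters & $\sqrt N$ & $\sqrt N$ & $\sqrt N$ & $\sqrt N$ & $\sqrt N$\\
LAN & yes & yes & no & no & no\\
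\hline\\[-3mm]
\end{tabular}
\caption{Rates of the MLE on the faces, with $\ka=|\lam_0|$. Here $(\eta,\phi)=(\chi,\beta)$ on the gamma face and $(\eta,\phi)=(\psi,\al)$ on the inverse-gamma face.}
\label{tab}
\end{table}

Section \ref{sec_main} gives the assumptions, the limit field and the main result, Theorem \ref{main}. The convergence and localization arguments are in Section \ref{sec_proof}, and Section \ref{sec_cr} lists what remains open. The appendices contain the computations specific to the GH likelihood.

\section{Likelihood analysis on the admissible set}\label{sec_main}

\subsection{Setting}

Let $X_i$ be the matrix with rows $x_{ij}^\top$, and put $s_i(\al)=(s(z_{ij},\al))_{j}$ and $D_i(\tau)=\diag(\sigma(w_{ij},\tau))_j$. We call $\omega_i=(n_i,X_i,s_i(\cdot),D_i(\cdot))$ the \emph{design} of individual $i$. We drop $i$ for a generic individual and write $\sigma_j$ for the diagonal entries of $D$.

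The parameter $\theta=(\beta,\al,\tau,\lam,\chi,\psi)$ ranges over a compact set $\Theta\subset\R^{p-3}\times\mca$, which is a neighborhood of the true value $\tz$ relative to $\R^{p-3}\times\mca$. The functions $s_i$ and $D_i$ are defined on fixed compact convex sets containing the ranges of $\al$ and $\tau$. A subscript $0$ means evaluation at $\tz$, and probabilities refer to $\tz$ unless otherwise indicated. Put
\[
r=D^{-1}(Y-X\beta),\quad b=D^{-1}s,\quad A=\sqrt{\psi+|b|^2},\quad B=\sqrt{\chi+|r|^2},\quad \nu=\lam-n/2.
\]
Integrating out $v$ gives the density $f_\theta$ of $Y$:
\begin{align*}
\zeta(\theta)&:=\log f_\theta(Y)=h(\theta)-\log Z(\lam,\chi,\psi)-\tfrac n2\log(2\pi),\\
h(\theta)&:=-\log\det D+b^\top r+\log Z(\nu,B^2,A^2).
\end{align*}
The MLE $\hat\theta_N$ is any measurable maximizer of $\ell_N=\sum_{i\le N}\zeta_i$ over $\Theta$.

\begin{assump}\label{A1}~
\begin{enumerate}
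\item The $n_i$ and $X_i$ are bounded, $s_i$ and $D_i$ are bounded in $C^2$ uniformly in $i$, and $\inf_{i,j,\tau}\sigma(w_{ij},\tau)>0$.
\item The empirical distribution $\pi_N$ of $\omega_1,\dots,\omega_N$ converges weakly to some $\pi$.
\item If $\Theta$ meets the gamma face, then $\rank X_i<n_i$ for all $i$.
\end{enumerate}
\end{assump}

In (2), the functions carry the $C^1$ topology. The closure $\mcd$ of $\{\omega_i\}$ is compact by (1), so (2) always holds along subsequences. Condition (3) makes $\ell_N$ almost surely finite and continuous on $\Theta$. Without it one can solve $X_i\beta=Y_i$, and the density is then infinite for $\chi=0$ and $\lam\le n_i/2$.

The law of $Y$ is unchanged by
\begin{equation}\label{scale}
(s,D^2,\chi,\psi)\mapsto(cs,cD^2,\chi/c,c\psi),\qquad c>0.
\end{equation}
The next assumption says that the regression functions identify their coefficients and leave no room for \eqref{scale}.

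\begin{assump}\label{A2}
The following hold for every constant $c$.
\begin{enumerate}
\item If $X\dot\beta=0$, $\p_\al s(\al_0)\dot\al=c\,s(\al_0)$ and $\dot\tau^\top\p_\tau\log\sigma_j^2(\tau_0)=c$ for all $j$, $\pi$-a.e., then $(\dot\beta,\dot\al,\dot\tau)=0$.
\item If $\theta\in\Theta$ satisfies $X\beta=X\beta_0$, $s(\al)=c\,s(\al_0)$ and $D^2(\tau)=c\,D^2(\tau_0)$, $\pi$-a.e., then $(\beta,\al,\tau)=(\beta_0,\al_0,\tau_0)$.
\end{enumerate}
\end{assump}

For the functions $s=\tanh(z^\top\al)$ and $\sigma^2=\exp(w^\top\tau)$ used in \cite{FM}, with bounded covariates, it suffices that the limiting Gram matrices of $x_{ij}$, of $z_{ij}$ and of $(1,w_{ij})$ be positive definite.

When $\tz$ is on a face, we put $\ka=|\lam_0|$ and
\[
(\eta,\phi,T,M)=\begin{cases}(\chi,\ \beta,\ 1/v,\ D_0^{-1}X)&\text{on the gamma face},\\
(\psi,\ \al,\ v,\ D_0^{-1}\p_\al s(\al_0))&\text{on the inverse-gamma face}.\end{cases}
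\]
In both cases $\eta_0=0$, and $T$ has the density
\begin{equation}\label{Tdens}
c_0t^{-\ka-1}e^{-\varpi/(2t)},\qquad \varpi=\chi_0+\psi_0,\quad c_0=(\varpi/2)^\ka/\Gamma(\ka).
\end{equation}
Let $\Pi$ be the orthogonal projection onto $b_0^\perp$. In the interior we set $\ka=\infty$; there is then no $\eta$ or $\phi$, and the last assumption is void.

\begin{assump}\label{A3}
On the inverse-gamma face, $n_i>2-2\ka$ for all $i$. If $\ka\le2$, one of the following holds.
\begin{itemize}
\item[(G)] $\tz$ is on the gamma face, and $n_i>2\ka$ for all $i$.
\item[(S)] $\tz$ is on the inverse-gamma face and $b_0\ne0$ $\pi$-a.e. If $\ka\le1$, then $\int M^\top\Pi M\,d\pi$ is positive definite.
\item[(S$_0$)] $\tz$ is on the inverse-gamma face and $s_i(\al_0)=0$ for all $i$. If $\ka<1$, then $\rank M<n$ $\pi$-a.e.
\end{itemize}
\end{assump}

These are the variance-gamma, skew Student and symmetric Student cases, respectively.

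\subsection{Norming and limit field}

Give the \emph{order} $k=2$ to $\eta$, the order $k=1$ to the coordinates of $\phi$, and the order $k=0$ to all other coordinates. A coordinate is \emph{regular}, \emph{critical} or \emph{singular} according as $k<\ka$, $k=\ka$ or $k>\ka$. For small $\rho>0$, let $R(\rho)$ be the diagonal matrix whose entry in these three cases is
\[
\rho,\qquad \rho/\sqrt{\log\rho^{-2}},\qquad \rho^{k/\ka}.
\]
Put $R_N=R(N^{-1/2})$ and
\[
\LL_N(u)=\ell_N(\tz+R_Nu)-\ell_N(\tz).
\]
The local parameter set $\U$ is $\R^p$ in the interior and $\{u\in\R^p:u_\eta\ge0\}$ on a face. Let $\U_m=\{u\in\U:|u|_\infty\le m\}$. We write $u^\bullet$ for the singular coordinates of $u$ and $u^\circ$ for the others, and set $\Delta_N=(R_N\p_\theta\ell_N(\tz))^\circ$.

For $\ka\le2$, the individuals with large $T$ contribute through the following function of $(g,a)\in\R^{\dim\phi}\times[0,\infty)$, which also depends on $\ep\in\R^n$ and $\omega$:
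\begin{equation}\label{Q}
Q(g,a)=\begin{cases}
\nu_0\log\dfrac{a+|\ep-Mg|^2}{|\ep|^2}&\text{in case (G)},\\[3mm]
\ep^\top\Pi Mg-\tfrac12|\Pi Mg|^2-\tfrac12a&\text{in case (S)},\\[1mm]
\ep^\top Mg+\log\dfrac{Z(\nu_0,|\ep|^2,a+|Mg|^2)}{Z(\nu_0,|\ep|^2,0)}&\text{in case (S$_0$)}.
\end{cases}
\end{equation}

Let $\mci$ be the block-diagonal matrix with the following two blocks, where $x^{\otimes2}=xx^\top$. The regular block is $\int E[(\p\zeta(\tz))^{\otimes2}]\,d\pi$, the derivative being taken in the regular coordinates. The critical block is $(c_0/\ka)\int E[(\p Q(0))^{\otimes2}]\,d\pi$, where $\ep\sim N(0,I_n)$ and the derivative is taken in $g$ if $\ka=1$ and in $a$ if $\ka=2$. The moments of the chi-square law give its value:
\begin{equation}\label{crit}
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|ccc}
&\text{(G)}&\text{(S)}&\text{(S$_0$)}\\ \hline
\ka=2&\frac{\varpi^2}{32}\int\frac{n-4}{n-2}\,d\pi&\frac{\varpi^2}{32}&\frac{\varpi^2}{32}\int\frac n{n+2}\,d\pi\\
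\ka=1&\frac\varpi2\int\frac{n-2}nM^\top M\,d\pi&\frac\varpi2\int M^\top\Pi M\,d\pi&\frac\varpi2\int M^\top M\,d\pi
\end{array}
\end{equation}
This block is positive definite by Assumptions \ref{A2}(1) and \ref{A3}. So is the regular block, as shown in Section \ref{app_id}.

For $u\in\U$, let $(g,a)$ be $(u_\phi,u_\eta)$ with the nonsingular coordinates replaced by zero, and put $Q_u(t,\ep,\omega)=Q(\sqrt t\,g,ta)$. For $\ka<2$, let $\{(t_l,\ep_l,\omega'_l)\}$ be a Poisson point process with intensity
\[
d\mu=c_0t^{-\ka-1}dt\;N(0,I_n)(d\ep)\;\pi(d\omega),\qquad t>0,
\]
and define, as a limit in probability,
\begin{equation}\label{W}
\W(u^\bullet)=\lim_{\ve\downarrow0}\bigg\{\sum_{l:\,t_l>\ve}Q_u(t_l,\ep_l,\omega'_l)-\int_{\{t>\ve\}}(e^{Q_u}-1)\,d\mu\bigg\}.
\end{equation}
For $\ka\ge2$ set $\mu=0$ and $\W=0$. With $\Delta\sim N(0,\mci)$ independent of $\W$, the limit field is
\[
\LL(u)=u^{\circ\top}\Delta-\tfrac12u^{\circ\top}\mci u^\circ+\W(u^\bullet).
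\]

\subsection{Asymptotics of MLE}

In Section \ref{sec_proof} we verify three properties.
\begin{itemize}
\item[(P1)] The field $\W$ exists and has a continuous version, and $(\Delta_N,\LL_N)\cil(\Delta,\LL)$ for the uniform topology on each $\U_m$.
\item[(P2)] Almost surely, $\LL$ has exactly one maximum point in $\U_m$ for each integer $m$.
\item[(P3)] $\lim_{m\to\infty}\limsup_NP\big[\sup\{\LL_N(u):u\notin\U_m,\ \tz+R_Nu\in\Theta\}>-1\big]=0$.
\end{itemize}
By (P1) and the portmanteau theorem, (P3) passes to $\LL$. Since $\LL(0)=0$, it follows from (P2) that $\LL$ has a unique maximum point $\hat u$ in $\U$. By (P3), $\hat u_N:=R_N^{-1}(\hat\theta_N-\tz)$ is tight. If continuous functions on $\U_m$ converge uniformly to one with a unique maximum point, then their maximum points converge to it. Hence $(\Delta_N,\hat u_N)\cil(\Delta,\hat u)$. Maximizing the quadratic part of $\LL$, we arrive at the main result.

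\begin{thm}\label{main}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold, with $\tz$ in the interior or on either face.
\begin{enumerate}
\item The matrix $\mci$ is positive definite, and $(\Delta_N,\LL_N)\cil(\Delta,\LL)$ uniformly on compact subsets of $\U$. In particular, if $\ka\ge2$, then for every bounded sequence $(u_N)\subset\U$,
\[
\LL_N(u_N)=u_N^\top\Delta_N-\tfrac12u_N^\top\mci u_N+o_p(1),\qquad\Delta_N\cil N(0,\mci).
\]
\item The field $\LL$ has almost surely a unique maximum point $\hat u$, and every global MLE satisfies
\[
\hat u_N=R_N^{-1}(\hat\theta_N-\tz)\cil\hat u.
\]
\item If $\tz$ is interior or $\ka<2$, then $\hat u_N^\circ=\mci^{-1}\Delta_N+o_p(1)\cil N(0,\mci^{-1})$. For $\ka<2$, this limit is independent of $\hat u^\bullet$, the maximum point of $\W$. If $2\le\ka<\infty$, then $\hat u_N$ equals, up to $o_p(1)$, the projection of $\mci^{-1}\Delta_N$ onto $\U$ for the inner product defined by $\mci$.
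\end{enumerate}
\end{thm}

\begin{rem}[The interior case]
In the interior, Assumption \ref{A2}(1) is equivalent to the positive definiteness of $\mci$ (Section \ref{app_id}). Assumption \ref{A2}(2) is used only to exclude maxima outside a fixed neighborhood of $\tz$. Take for $\Theta$ a small interior ball, maximize over $|\theta-\tz|\le N^{-1/4}$, and pass to subsequences along which $\pi_N$ converges. This gives \cite[Theorem 2.3]{FM}, with the smoothness assumption there read as uniform in $(i,j)$.
\end{rem}

\begin{rem}[Sharpness]
Let $\ka<2$, and move only $\eta$, from $0$ to $\eta_N\to0$. Along a subsequence, $N^{1/\ka}\eta_N\to a\in[0,\infty]$. By (P1) and (P3), the log-likelihood ratio tends to $0$ if $a=0$, to $-\infty$ if $a=\infty$, and otherwise to an infinitely divisible law with nonzero L\'evy measure. Thus no norming yields LAN with nonzero information for $\eta$, and the threshold $\ka=2$ is exact.

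The rates cannot be improved either. By \eqref{hell} below, the Hellinger affinity between the laws of the sample at $\tz$ and at $\tz+R_Nu$ tends to $e^{-\mch(u)/2}>0$. These two laws therefore cannot be tested consistently. Taking for $u$ the $j$th unit vector, we see that no estimator of $\theta_j$ has error $o_p((R_N)_{jj})$ under both.
\end{rem}

\begin{rem}[Testing a face]
For $2\le\ka<\infty$, the likelihood-ratio statistic for $\eta=0$ has the familiar limit of \cite{Che,SL}, an equal mixture of zero and the chi-square law with one degree of freedom. For $\ka<2$, its limit is $2(\max\W-\max_{a=0}\W)$.

Case (S) with $\ka<2$ and $\ka\ne1$ is explicit. There $\W$ is the sum of a function of $g$ and of $-a\mathsf S/2-c_0\Gamma(-\ka)(a/2)^\ka$, where $\mathsf S$ is the stable variable with $Ee^{-x\mathsf S}=\exp\{c_0\Gamma(-\ka)x^\ka\}$. Hence
\[
N^{1/\ka}\hat\psi_N\cil2\Big(\frac{\mathsf S}{c_0\Gamma(1-\ka)}\Big)_+^{1/(\ka-1)}.
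\]
The limit is positive with probability one if $\ka<1$, and with probability $P[\mathsf S<0]=1/\ka$ if $1<\ka<2$ (see \cite{Zol} for this value). The classical probability is $1/2$.
\end{rem}

\section{Convergence and localization of the likelihood ratio}\label{sec_proof}

After some estimates for a single individual, we proceed as follows.
\begin{description}
\item[Step 1] Find the asymptotics of expected functions of one individual's log-likelihood ratio.
\item[Step 2] Deduce (P1).
\item[Step 3] Prove (P2) by moving one Poisson point.
\item[Step 4] Prove (P3).
\end{description}
The splitting into Gaussian and Poissonian parts follows Le Cam's theory of infinitely divisible experiments \cite{LeC}. The idea of Step 3 is that of \cite{Cox}. Step 4 combines Wald's consistency argument with the peeling device \cite[Section 3.2]{vdVW}.

\subsection{Estimates for one individual}

Fix $m$. For $u\in\U_m$, write $\theta=\tz+R(\rho)u$ and $L(u)=\zeta(\theta)-\zeta(\tz)$. Positive constants $C$ and $c$ may depend on $m$, but not on $u$, on $\omega\in\mcd$, or on $\rho$, which is always small. Put $t_\rho=\rho^{-2/(\ka\wedge2)}$. The entries of $R(\rho)$ of order $k\ge1$ are at most $t_\rho^{-k/2}$.

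Suppose that $\tz$ is on a face. We first choose an exponent $\vartheta=\vartheta(n)$. On the inverse-gamma face let $\vartheta=0$. On the gamma face let $\vartheta=1$ if $n>2(\ka\wedge2)$. Otherwise $\ka>2$ and $n\le4$, and we take $\vartheta=0$ for $n\le2$, $\vartheta=1/2$ for $n=3$, and $\vartheta\in[1/2,1)$ with $\vartheta>1-\nu_0$ for $n=4$. Thus, on the gamma face, either $\vartheta=1$ or $\vartheta>1-\nu_0$.

In all cases $2\vartheta(\ka\wedge2)<n$. We can therefore fix $\bar\ka<q$ with $2\vartheta q<n$ on $\mcd$, where $\bar\ka=\ka$ if $\ka\le2$ and $\bar\ka\in(2,\ka)$ otherwise. With $\ep^*=r_0/\sqrt v=\ep+\sqrt v\,b_0$, define
\[
V=1+|\ep|^2+1/T,\qquad\Xi=V^2(1+|\ep^*|^{-2\vartheta}),\qquad T_*=(1+T)\,\Xi.
\]
Let $J=|\ep^*|/\dist(\ep^*,\ran M)$ on the gamma face, and $J=1$ on the other face.

Call a variable $U\ge0$ \emph{light} if each conditional moment $E[U^l\,|\,v]$ is bounded by a polynomial in $1/T$, uniformly in $\omega$. Since $\ep^*$ is conditionally normal with identity covariance, $V$, $\log(1+1/|\ep^*|)$ and $\log J$ are light; the last uses Assumption \ref{A1}(3). For light $U$, H\"older's inequality and $2\vartheta q<n$ bound $E[U\Xi^q\,|\,v]$ by a polynomial in $1/T$. Also $1\{T_*>t\}\le\Xi^q\min\{1,(1+T)/t\}^q$. Integrating against \eqref{Tdens} gives, for $t,t'\ge1$,
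\begin{equation}\label{tail}
E[U;\,T_*>t]\le C_Ut^{-\bar\ka},\qquad P[T_*>t,\ T\le t']\le Ct^{-q}(t')^{q-\bar\ka}.
\end{equation}
Consequently, for $k\in\{1,2\}$ and $t\ge2$,
\begin{equation}\label{trunc}
E[T_*^k;\,T_*\le t]\le\begin{cases}C,&k<\ka,\\ C\log t,&k=\ka,\\ Ct^{k-\ka},&k>\ka.\end{cases}
\end{equation}

In the interior we put $V=1+|\ep|^2+v+1/v$ and $T_*=J=1$. For $K\ge2$ and a small constant $c_1\in(0,1)$, let
\[
\mcg_K=\{T_*\le c_1t_\rho\}\cup\{T_*\le Kt_\rho,\ J\le K\}.
\]
In the interior this is the whole sample space. The following lemma is proved in Appendix \ref{app_lik}.

\begin{lem}\label{lem}~
\begin{itemize}
\item[(a)] On $\mcg_K$, for all $u\in\U_m$, we have $|\p_jh(\theta)|\le C_K(V+\log T_*)$ if the coordinate $j$ has order $0$, and $|\p_jh(\theta)|\le C_KT_*^{k/2}$ if it has order $k\ge1$. At $u=0$ these bounds hold almost surely with a fixed constant.
\item[(b)] On a face, $\sup_{\U_m}L\le\mce:=U+C\log(1+T_*/t_\rho)$ for a light $U$ not depending on $\rho$.
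\item[(c)] $E[(e^{L(u)}-x)_+]\le C\rho^2(\log x)^{-c}$ for $x\ge C$.
\item[(d)] Let $\ka\le2$. Keep $\ep$ fixed, and let the design tend to $\omega$, $\rho\to0$ and $T\to\infty$, in such a way that $T=O(t_\rho)$ and $(\sqrt T(\phi-\phi_0),T\eta)\to(g,a)$. For $\pi$-a.e.\ $\omega$ and a.e.\ $\ep$, we have $L(u)\to Q(g,a)$. If $(g,a)=0$, then also $(T^{-1/2}\p_\phi h(\theta),T^{-1}\p_\eta h(\theta))\to\p Q(0)$.
\end{itemize}
\end{lem}

We record three consequences. First, $t_\rho^{-\bar\ka}\le\rho^2$ and $\mcg_K^c\subset\{T_*>c_1t_\rho\}$. Applying \eqref{tail}, in particular to the light variable $\log J$, we get
\begin{equation}\label{bad}
P[\mcg_K^c]\le C\rho^2/\log K,\qquad E[\mce^2;\,\mcg_K^c]\le C\rho^2.
\end{equation}

Second, let $z_\rho(u)$ be the increment of $\log Z(\lam,\chi,\psi)$ from $\tz$ to $\theta$. Then
\begin{equation}\label{Lrep}
L(u)=\int_0^1u^\top R(\rho)\,\p_\theta h(\tz+xR(\rho)u)\,dx-z_\rho(u),
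\end{equation}
and, uniformly on $\U_m$,
\begin{equation}\label{zrho}
z_\rho(u)=\rho\sum_{j\text{ regular}}u_j\,\p_j\log Z(\lam_0,\chi_0,\psi_0)+o(\rho).
\end{equation}
Indeed, if $\ka>2$, then $Z$ is $C^1$ near $\tz$, up to the face. If $\ka\le2$, then $Z$ is smooth along the face, and moving $\eta$ away from zero multiplies it by a Laplace transform $Ee^{-\eta T/2}=1+O(\eta^{\ka'})$. This holds uniformly near $\tz$ for any $\ka'<\ka$ with $\ka'\le1$. Taking $\ka'=1$ if $\ka>1$ and $\ka'=3\ka/4$ otherwise makes the error $o(\rho)$.

Third, by (a) and \eqref{trunc}, on $\mcg_K$ the map $u\mapsto h(\tz+R(\rho)u)$ has a Lipschitz constant $\Lambda$ with
\begin{equation}\label{lip}
E[\Lambda^2;\,\mcg_K]\le C_K\rho^2.
\end{equation}
We combine this with a standard maximal inequality. For independent random functions on a bounded Euclidean set with Lipschitz constants $\Lambda_i$, the modulus of continuity at $x$ of their centered sum has expectation at most $C\sqrt x\,(\sum_iE\Lambda_i^2)^{1/2}$. This follows from symmetrization and chaining \cite[Lemma 2.3.6 and Corollary 2.2.8]{vdVW}. Put
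\[
\GG_N(u)=\sum_{i\le N}\big\{L_i(u)1_{\mcg_{K,i}}-E[L_i(u);\,\mcg_{K,i}]\big\}.
\]
Its summands are Lipschitz functions of $(u,z_\rho(u)/\rho)$. By \eqref{zrho} and \eqref{lip}, as $\rho\to0$,
\begin{equation}\label{maxi}
E\sup_{u,u'\in\U_m,\ |u-u'|\le x}|\GG_N(u)-\GG_N(u')|\le C_K\sqrt N\rho\,\{\sqrt x+o(1)\}.
\end{equation}

\subsection{Verification of (P1)--(P3)}

Let $\bE$ denote expectation when the design is drawn from $\pi_N$. By Skorokhod's representation, we may take these random designs to be independent of $v$ and of the Gaussian noise, and to converge almost surely to a design with law $\pi$.

\subsubsection{Step 1}

Let $N\to\infty$ and $\rho\to0$, with no relation between them. Let $u_1,\dots,u_l$ be convergent sequences in $\U_m$, whose limits we denote by the same letters, and put $\mathbf L=(L(u_1),\dots,L(u_l))$. Let $F:\R^l\to\mathbb C$ be continuous, with $|F(x)|\le C(1+\sum_je^{x_j})$ and $F(x)=\sum_{j,j'}F_{jj'}x_jx_{j'}+o(|x|^2)$ at the origin. We claim that $\sup_\omega E|F(\mathbf L)|\le C\rho^2$ and
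\begin{equation}\label{key}
\rho^{-2}\bE F(\mathbf L)\to\sum_{j,j'}F_{jj'}\,u_j^{\circ\top}\mci u_{j'}^\circ+\int F(Q_{u_1},\dots,Q_{u_l})\,d\mu,
\end{equation}
where the integral converges absolutely.

For $0<\ve\le c_1$, put $\mcb_\ve=\{T_*\le\ve t_\rho,\ V\le\rho^{-1/2}\}\subset\mcg_2$. The probability of $V>\rho^{-1/2}$ is smaller than any power of $\rho$. Hence $P[\mcb_\ve^c]\le C_\ve\rho^2$ by \eqref{tail}, and $P[\mcb_\ve^c]=o(\rho^2)$ if $\ka>2$. By (a), $|\mathbf L|\le C\sqrt\ve+o(1)$ on $\mcb_\ve$. By \eqref{zrho} and \eqref{lip}, $E[|\mathbf L|^2;\mcb_\ve]\le C\rho^2$. Together with (c), these facts give the uniform bound on $E|F(\mathbf L)|$.

\emph{The contribution of $\mcb_\ve$.} Put $S=(R(\rho)\p_\theta\zeta(\tz))^\circ$. We show that
\begin{equation}\label{bulk}
\rho^{-2}\bE[S^{\otimes2};\mcb_\ve]\to\mci,\qquad
\limsup\rho^{-2}\bE[(L(u)-u^{\circ\top}S)^2;\mcb_\ve]\le C|u^\bullet|^2\ve^c.
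\end{equation}
In view of \eqref{Lrep} and \eqref{zrho}, it suffices to examine $\p_jh$ for each type of coordinate.

For regular $j$, the bound in (a) has a uniformly bounded moment of some order greater than two. Also, $\p_jh$ is almost surely continuous in $(\theta,\omega)$. Therefore $\sup_u|\p_jh(\theta)-\p_jh(\tz)|1_{\mcb_\ve}\to0$ in $L^2(\bE)$, and the regular block in \eqref{bulk} converges.

For singular $j$ of order $k$, \eqref{trunc} gives $\rho^{2k/\ka}E[T_*^k;\mcb_\ve]\le C\rho^2\ve^{k-\ka}$.

For critical $j$ and $j'$, let $\theta,\theta'$ be arbitrary non-random sequences in $\tz+R(\rho)\U_m$, and put $H=T^{-\ka}\p_jh(\theta)\p_{j'}h(\theta')1_{\mcb_\ve}$. The event $T\le1$ contributes $O(1)$ to $\bE[T^\ka H]$. Substituting $T=t_\rho^x$ in \eqref{Tdens} gives
\[
\frac{\bE[T^\ka H]}{\log\rho^{-2}}=\frac{c_0}\ka\int_0^1e^{-\varpi/(2t_\rho^x)}\,\bE[H\,|\,T=t_\rho^x]\,dx+o(1).
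\]
For fixed $x\in(0,1)$, the indicator in $H$ tends to one and (d) applies with $(g,a)=0$. Moreover, for $T\ge1$ we have $|H|\le C\Xi^\ka$ and $E[\Xi^q\,|\,T]\le C$, where $q>\ka$. The right-hand side thus tends to $\mci_{jj'}$, whatever $\theta$ and $\theta'$ are. This identifies the critical block. Expanding the square, it also shows that
\[
\sup_u\bE[(\p_jh(\theta)-\p_jh(\tz))^2;\mcb_\ve]=o(\log\rho^{-2}).
\]
Finally, a critical score has bounded moments of every order less than two. By H\"older's inequality, its product with a regular score has bounded expectation, which vanishes after norming. This proves \eqref{bulk}.

By \eqref{bulk} and the expansion of $F$ at the origin, $\rho^{-2}\bE[F(\mathbf L);\mcb_\ve]$ approaches the first term of \eqref{key}, with an error whose upper limit tends to zero as $\ve\downarrow0$.

\emph{The contribution of $\mcb_\ve^c$.} Suppose first that $F$ is bounded. If $\ka>2$, the contribution is $o(\rho^2)$. If $\ka\le2$, we may replace $\mcb_\ve^c$ by $\{T_*>\ve t_\rho\}$. By \eqref{tail}, discarding $\{T\le\ve't_\rho\}$ costs at most $C_\ve(\ve')^{q-\ka}\rho^2$. The density of $T/t_\rho$, multiplied by $\rho^{-2}$, increases to $c_0t^{-\ka-1}$. Apply (d) and dominated convergence on $\{t>\ve'\}$, and then let $\ve'\downarrow0$. This gives
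\[
\rho^{-2}\bE[F(\mathbf L);\mcb_\ve^c]\to\int_{\{t\,\Xi_\infty>\ve\}}F(Q_{u_1},\dots,Q_{u_l})\,d\mu,
\]
where $\Xi_\infty$ is the limit of $\Xi$ as $T\to\infty$ with $\ep$ fixed.

Applied to truncations of $|F|$, this and the uniform bound show that the integral in \eqref{key} converges absolutely. By (c), truncating $F$ at a high level changes $\rho^{-2}\bE[F(\mathbf L);\mcb_\ve^c]$ by a uniformly small amount. So the boundedness of $F$ can be dropped, and letting $\ve\downarrow0$ proves \eqref{key}. In particular,
\begin{equation}\label{hell}
\rho^{-2}\bE[(e^{L(u)/2}-1)^2]\to\mch(u):=\tfrac14u^{\circ\top}\mci u^\circ+\int(e^{Q_u/2}-1)^2d\mu<\infty.
\end{equation}

\subsubsection{Step 2}

Let $\rho=N^{-1/2}$. For $y\in\R^l$, take $F(x)=e^{\mathrm iy^\top x}-1-\mathrm i\sum_jy_j(e^{x_j}-1)$. The expressions in braces in \eqref{W}, for $u_1,\dots,u_l$, have the joint characteristic function $\exp\int_{\{t>\ve\}}F\,d\mu$, and their increments in $\ve$ have the analogous one. Since $F(Q_{u_1},\dots,Q_{u_l})$ is $\mu$-integrable, the limit \eqref{W} exists. Since $Ee^{L(u)}=1$,
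\[
E\exp\Big\{\mathrm i\sum_jy_j\LL_N(u_j)\Big\}=\prod_{i\le N}\{1+EF(\mathbf L_i)\}=\exp\{N\bE F(\mathbf L)+O(1/N)\}.
\]
By \eqref{key}, this tends to the characteristic function of $(\LL(u_1),\dots,\LL(u_l))$. Thus the finite-dimensional distributions converge, even along convergent sequences of arguments.

For tightness, let $\Omega_{N,K}=\bigcap_{i\le N}\mcg_{K,i}$, which has probability at least $1-C/\log K$. On this event $\LL_N=\GG_N+e_N$ with a non-random function $e_N$. The field $\GG_N$ is asymptotically equicontinuous by \eqref{maxi}. If $u_N$ and $u_N'$ have a common limit, then both $\LL_N(u_N)-\LL_N(u_N')$ and $\GG_N(u_N)-\GG_N(u_N')$ tend to zero in probability. For large $K$, this forces $e_N(u_N)-e_N(u_N')\to0$, so $e_N$ is asymptotically equicontinuous too. Letting $K\to\infty$ shows that $\LL_N$ is tight in $C(\U_m)$. Hence $\LL$ has a continuous version and $\LL_N\cil\LL$.

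It remains to include $\Delta_N$. Fix $\ve$ and a nonsingular coordinate $j$, and let $u$ be the $j$th unit vector. We have $ES_j=0$, because the score is the conditional expectation of the score of $(v,Y)$, which is integrable and centered. Moreover $E[|S_j|;\mcb_\ve^c]=o(\rho^2)$, by H\"older's inequality if $j$ is regular and by \eqref{tail} if $j$ is critical.

The variables $S_j1_{\mcb_\ve}$ satisfy Lyapunov's condition in the regular case, and are bounded by $C/\sqrt{\log N}$ in the critical case. Thus $\Delta_{N,j}\cil N(0,\mci_{jj})$ by \eqref{bulk}. Only $O_p(1)$ individuals fall in $\mcb_\ve^c$, and \eqref{key} with $F$ vanishing near zero gives $\max_i|L_i(u)|=o_p(1)$. By the second part of \eqref{bulk}, $\LL_N(u)-\Delta_{N,j}$ is therefore a non-random number plus $o_p(1)$. Comparing the two limit laws identifies this number:
\[
\Delta_{N,j}=\LL_N(u)+\tfrac12\mci_{jj}+o_p(1).
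\]
This completes the proof of (P1).

\subsubsection{Step 3}

The quadratic part of $\LL$ is strictly concave, so we need only consider $\W$, with $\ka<2$. Put $\tilde M=\Pi M$ in case (S), and $\tilde M=M$ otherwise. By our assumptions, $\int\tilde M^\top\tilde M\,d\pi$ is positive definite if $\ka<1$. If $\ka\ge1$, then $g=0$.

For $\pi$-a.e.\ $\omega$, there is an open set of $(t,\ep)$ of full measure on which $Q_u$ and $\nabla_{(t,\ep)}Q_u$ are jointly continuous in $(u,t,\ep)$ and
\begin{equation}\label{inj}
\nabla_{(t,\ep)}Q_u\ \text{ determines }\ (\tilde Mg,a).
\end{equation}
We check this in the three cases.
\begin{itemize}
\item[(G)] Take $\ep\notin\ran M$. The $\ep$-gradient determines $(\ep-\sqrt tMg)/(ta+|\ep-\sqrt tMg|^2)$. The component orthogonal to $\ran M$ gives the denominator, and then $Mg$ and $a$ follow.
\item[(S)] The $\ep$-gradient is $\sqrt t\,\Pi Mg$, and the $t$-derivative then gives $a$.
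\item[(S$_0$)] The $\ep$-gradient determines $\sqrt tMg-\ep\,\mathsf m$, where $\mathsf m$ is the mean of $1/\tv$ for $\tv\sim GIG(\nu_0,|\ep|^2,t(a+|Mg|^2))$. Take $\ep\ne0$, and also $\ep\notin\ran M$ if $\ka<1$. Then $\mathsf m$ and $Mg$ are determined. So is $a$, since $\mathsf m$ is strictly increasing in it (Section \ref{app_gig}).
\end{itemize}

Fix $\ve>0$. Given the Poisson points with $t\le\ve$ and the number of the others, these others are i.i.d. Condition further on all but one of them, and on the design of the remaining one. Then $\W$ is a fixed continuous function of $u$ plus $Q_u(t,\ep,\omega)$, where $(t,\ep)$ has a Lebesgue density.

The maximum of $\W$ over $\U_m$ is locally Lipschitz in $(t,\ep)$ on the open set above. By Rademacher's theorem it is differentiable almost everywhere. At a point of differentiability, its gradient equals $\nabla_{(t,\ep)}Q_u$ for every maximizing $u$. By \eqref{inj}, almost surely all maximum points share the same $a$ and the same $\tilde M(\omega'_l)g$, for every Poisson point. There are infinitely many points, with i.i.d.\ designs of law $\pi$, so the maximum points share $g$ as well. This proves (P2).

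Property \eqref{inj} also shows that $Q_u=0$ $\mu$-a.e.\ only if $u^\bullet=0$. Hence
\begin{equation}\label{pos}
\mch(u)>0\qquad\text{for all }u\in\U\setminus\{0\}.
\end{equation}

\subsubsection{Step 4}

We first treat $\theta$ away from $\tz$. If $\Theta$ misses the gamma face, then $f_\theta\le CE_\theta[v^{-n/2}]\le C$. Otherwise we use
\begin{equation}\label{kernel}
\sup_{x>0}x^{-n/2}e^{-|r-xb|^2/(2x)}\le C(1+|r|^{-n}),
\end{equation}
which gives $\sup_\Theta f_\theta(Y)\le C\{1+\dist(Y,\ran X)^{-n}\}$. This distance is at least $c\sqrt v$ times the absolute value of a variable that is conditionally normal with unit variance.

Next, let $f^*$ be a product of Cauchy densities. We have $-\log f_{\tz}=\log(f^*/f_{\tz})-\log f^*$, $E[f^*(Y)/f_{\tz}(Y)]=1$ and $E\log^2(1+|Y|)\le C$. Together, these facts show that $\sup_\Theta\{\zeta(\theta)-\zeta(\tz)\}$ is bounded in $L^2$, uniformly in $\omega$.

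Fix $\theta\ne\tz$. By Section \ref{app_id}, $f_\theta\ne f_{\tz}$ on a set of designs of positive $\pi$-measure. So $\int E[\{\zeta(\theta)-\zeta(\tz)\}\vee(-x)]\,d\pi<0$ for large $x$. By almost sure continuity in $(\theta,\omega)$ and uniform integrability, some neighborhood $O$ of $\theta$ in $\Theta$ satisfies
\[
\limsup_N\bE\Big[\sup_{\theta'\in O}\{\zeta(\theta')-\zeta(\tz)\}\vee(-x)\Big]<0.
\]
Chebyshev's inequality and a finite covering now show that the supremum of $\ell_N-\ell_N(\tz)$ outside any fixed neighborhood of $\tz$ tends to $-\infty$ in probability.

Near $\tz$ we use the preceding estimates with $m=1$ and variable $\rho$. Let $\Theta_\rho=\tz+R(\rho)\U_1$. The diagonal entries of $R(\rho)^{-1}R(\rho/2)$ are at least some $c_2>0$. Thus $\Theta_\rho\setminus\Theta_{\rho/2}$ corresponds to a subset of the compact set $\U'=\{u\in\U_1:|u|_\infty\ge c_2\}$. Since \eqref{hell} holds along convergent sequences of arguments, \eqref{pos} yields positive $c_3$, $\rho_0$ and $N_0$ with
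\[
\inf_{u\in\U'}\bE[(e^{L(u)/2}-1)^2]\ge3c_3\rho^2,\qquad\rho\le\rho_0,\quad N\ge N_0.
\]
From $L\le2(e^{L/2}-1)$ and $Ee^L=1$ we get
\[
E[L;\mcg_K]\le-E[(e^{L/2}-1)^2]+2P[\mcg_K^c].
\]
By \eqref{bad} and the Cauchy--Schwarz inequality, we can fix $K$ with $E[2+\mce;\mcg_K^c]\le c_3\rho^2$. Then (b) gives
\[
\sup_{u\in\U'}\sum_{i\le N}L_i(u)\le-2c_3N\rho^2+\sup_{\U_1}|\GG_N|+\Big|\sum_{i\le N}\big\{\mce_i1_{\mcg_{K,i}^c}-E[\mce_i;\mcg_{K,i}^c]\big\}\Big|.
\]
The last two terms have expectation at most $C\sqrt N\rho$, by \eqref{maxi} and \eqref{bad}. Therefore
\[
P\Big[\sup_{\theta\in\Theta_\rho\setminus\Theta_{\rho/2}}\ell_N(\theta)-\ell_N(\tz)>-c_3N\rho^2\Big]\le\frac C{\sqrt N\rho}.
\]
Sum this over $\rho=2^lxN^{-1/2}\le\rho_0$, $l\ge1$. The total is at most $C/x$, and the shells cover $\Theta_{\rho_0/2}\setminus\Theta_{x/\sqrt N}$. For large $N$, the set $\Theta_{x/\sqrt N}$ lies in $\tz+R_N\U_m$ with $m$ depending only on $x$. Letting $x\to\infty$ proves (P3).

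\section{Concluding remarks}\label{sec_cr}

Theorem \ref{main} describes the likelihood ratio and the global MLE of \eqref{model} on all three parts of the admissible set. The following questions are not settled here.
\begin{enumerate}
\item \emph{Very short series.} Case (G) leaves out $n_i\le2\lam_0\le4$. The Poissonian part there comes from the pole $|r|^{2\lam_0-n}$ of the density, and the factors $n-4$ and $n-2$ in \eqref{crit} vanish when $n=2\lam_0$. We expect different thresholds for such series.
\item \emph{Degenerate skewness designs.} For $\ka\le1$, case (S) excludes directions of $\al$ that only rescale $s_i(\al_0)$, as happens when $s$ is linear in $\al$. We expect these directions to need their own norming.
\item \emph{Computation.} The theorem concerns the exact maximizer. We have not constructed a boundary version of the one-step estimator of \cite{FM}, nor studied finite-sample accuracy.
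\end{enumerate}

\appendix

\section{GIG and GH distributions}

\subsection{Basic estimates}\label{app_gig}

The function $Z$ is continuous on $\mca$ and satisfies
\begin{equation}\label{Zscale}
Z(\nu,cx,y/c)=c^\nu Z(\nu,x,y),\qquad Z(\nu,x,0)=\Gamma(-\nu)(x/2)^\nu\quad(\nu<0).
\end{equation}
For $A,B>0$ we have $Z(\nu,B^2,A^2)=2(B/A)^\nu K_\nu(AB)$, where $K_\nu$ is the modified Bessel function. Its behavior at zero and at infinity \cite[Sections 9.6 and 9.7]{AS} gives, locally uniformly in $\nu$,
\begin{align}
\log Z(\nu,B^2,A^2)&=-AB+2\nu\log B-(\nu+\tfrac12)\log(1+AB)+O(1)&&(\nu<0,\ A\ge0),\label{Z1}\\
Z(\nu,B^2,A^2)&=\sqrt{2\pi/(AB)}\,(B/A)^\nu e^{-AB}\{1+O(1/(AB))\}&&(AB\to\infty).\label{Z2}
\end{align}

Let $\av{\cdot}$ denote the mean over $\tv\sim GIG(\nu,B^2,A^2)$, which is the conditional law of $v$ given $Y$ under $\theta$. The derivatives of $\av{1/\tv}$ in $B^2$ and $A^2$ are $-\frac12\mathrm{Var}(1/\tv)<0$ and $-\frac12\mathrm{Cov}(1/\tv,\tv)>0$. We also have
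\begin{equation}\label{virial}
\av{B^2/\tv+A^2\tv}\le2AB+2|\nu|+1.
\end{equation}
To see this, note that $x=\log(A\tv/B)$ has density proportional to $e^{\nu x-AB\cosh x}$. Since $\cosh x-1=\sinh x\tanh(x/2)$, integration by parts gives
\[
AB\av{\cosh x-1}=\av{\nu\tanh(x/2)+\tfrac12\cosh^{-2}(x/2)}\le|\nu|+\tfrac12.
\]
For $A=0$, the left-hand side of \eqref{virial} equals $2|\nu|$. Finally, locally uniformly in $\nu<-1$,
\begin{equation}\label{mean}
\av{\tv}\le C\min(B^2,B/A).
\end{equation}
Indeed, $\av\tv$ decreases in $A$ and equals $B^2/(-2\nu-2)$ at $A=0$, while $K_{\nu+1}\le K_\nu$ gives $\av\tv\le B/A$.

\subsection{Information and identifiability}\label{app_id}

Suppose that $\dot\theta$ is supported on the regular coordinates and that $\dot\theta^\top\p_\theta\zeta(\tz)=0$ almost surely, for $\pi$-a.e.\ design. Put $m_1=D_0^{-1}X\dot\beta$, $m_2=D_0^{-1}\p_\al s(\al_0)\dot\al$ and $G=\diag(\dot\tau^\top\p_\tau\log\sigma_j(\tau_0))_j$. By \eqref{grad} below,
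\[
\av{1/\tv}\,(m_1^\top r+r^\top Gr)+(m_2-2Gb_0)^\top r
\]
is a function of $|r|$ on $\R^n\setminus\{0\}$. Its odd part must vanish. Since $\av{1/\tv}$ is strictly decreasing in $|r|$, this gives $m_1=0$ and $m_2=2Gb_0$. The even part gives $2G=cI_n$, for some $c$ that may depend on the design.

By \eqref{scale}, the score in direction $\dot\theta$ now equals the score in the direction $(\dot\lam,\dot\chi+c\chi_0,\dot\psi-c\psi_0)$ of the GIG parameters alone. Thus
\[
\big\langle\dot\lam\log\tv-(\dot\chi+c\chi_0)/(2\tv)-(\dot\psi-c\psi_0)\tv/2\big\rangle
\]
does not depend on $|r|$. By uniqueness of Laplace transforms in the variable $1/\tv$, the function inside the brackets is constant. So $\dot\lam=0$, $\dot\chi=-c\chi_0$ and $\dot\psi=c\psi_0$. As $(\chi_0,\psi_0)\ne0$, the number $c$ is the same for all designs, and Assumption \ref{A2}(1) gives $\dot\theta=0$. Conversely, in the interior, a violation of that assumption yields a direction with zero score, by \eqref{scale}.

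Next suppose that $f_\theta=f_{\tz}=:f$ for $\pi$-a.e.\ design; we show that $\theta=\tz$. Identifiability of GH laws up to \eqref{scale} is well known (see \cite{BM}), and we include an argument that covers the faces.

The function $\log f(y)-s^\top D^{-2}(y-X\beta)$ is symmetric about $X\beta$, and likewise at $\tz$. Composing the two reflections shows that $\log f(y+y')-\log f(y)$ is affine in $y$, where $y'=2X(\beta-\beta_0)$. For almost every $y$, the sequence $\log f(y+ly')$, $l\in\mathbb Z$, is therefore a polynomial in $l$ of degree at most two. Now $f\to0$ at infinity, by \eqref{kernel} and dominated convergence. Also $\log f(y)\ge-C|y|$ for large $|y|$, as one sees by integrating over $v\in[|y|,|y|+1]$. No polynomial tends to $-\infty$ in both directions at most linearly, so $y'=0$.

The odd and even parts about the common center then agree. The even part is a strictly decreasing function of $|r|$, so its level sets give $D^2=cD_0^2$. The odd part then gives $s=cs_0$. By \eqref{scale} and uniqueness of Laplace transforms, $(\lam,c\chi,\psi/c)=(\lam_0,\chi_0,\psi_0)$. Again $c$ is common to all designs, and Assumption \ref{A2}(2) gives $\theta=\tz$.

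\section{Likelihood function: proof of Lemma \ref{lem}}\label{app_lik}

\subsection{Partial derivatives}

With $\te=(r-\tv b)/\sqrt{\tv}$, differentiation under the integral gives
\begin{equation}\label{grad}
\begin{gathered}
\p_\beta h=X^\top D^{-1}\av{\tv^{-1/2}\te},\qquad
\p_\al h=(\p_\al s)^\top D^{-1}\av{\tv^{1/2}\te},\qquad
\p_\tau h=\sum_j\av{\te_j^2-1}\,\p_\tau\log\sigma_j,\\
\p_\lam h=\av{\log\tv},\qquad\p_\chi h=-\tfrac12\av{1/\tv},\qquad\p_\psi h=-\tfrac12\av\tv.
\end{gathered}
\end{equation}
Near a true value on the inverse-gamma face we have $\nu<-1$, by Assumption \ref{A3}. These derivatives are then continuous up to $A=0$. Define
\[
\Psi_\theta(x)=\chi/x+\psi x+|r-xb|^2/x=B^2/x+A^2x-2b^\top r,
\]
whose infimum over $x>0$ is $2(AB-b^\top r)\ge0$. By \eqref{virial}, the conditional mean of $\Psi_\theta$ is controlled by its value at the true latent variable:
\[
\av{\Psi_\theta(\tv)}\le\Psi_\theta(v)+C.
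\]
Moreover,
\begin{equation}\label{epth}
\ep_\theta:=\frac{r-vb}{\sqrt v}=D^{-1}\Big\{D_0\ep-\frac{X(\beta-\beta_0)}{\sqrt v}-\sqrt v\,(s-s_0)\Big\}.
\end{equation}
In the interior this gives $\av{\tv+1/\tv+|\te|^2}\le CV$, and (a) follows from \eqref{grad}.

On a face, $\eta+|\phi-\phi_0|^2\le C/t_\rho$, so $\Psi_\theta(v)\le C(V+T/t_\rho)$. Let $\tilde T$ be $1/\tv$ on the gamma face and $\tv$ on the other face. On $\mcg_K$ we obtain
\begin{equation}\label{post1}
\Psi_\theta(v)\le C_KV,\qquad\av{1/\tilde T+|\te|^2}\le C_KV.
\end{equation}
We claim that also
\begin{equation}\label{post2}
\av{\tilde T}\le C_KT_*/V\qquad\text{on }\mcg_K.
\end{equation}
These bounds imply (a), by \eqref{grad} and the inequalities
\[
|\p_\phi h|^2\le C\av{\tilde T}\av{|\te|^2},\qquad\av{|\log\tilde T|}\le\av{1/\tilde T}+\log(1+\av{\tilde T}).
\]

On the inverse-gamma face, note that $(B/\sqrt v-A\sqrt v)^2\le\Psi_\theta(v)$. If $B/A>2v$, the left-hand side is at least $B^2/(4v)$. Hence
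\begin{equation}\label{minB}
\min(B^2,B/A)\le v\max\{2,4\Psi_\theta(v)\},
\end{equation}
and \eqref{post2} follows from \eqref{mean} and \eqref{post1}.

On the gamma face, $A$ is bounded away from zero and infinity, and $\av{1/\tv}\le C(1+|r|^{-2\vartheta})$. If $\vartheta=1$ or $B\ge1$, this follows from \eqref{virial}. Otherwise $\nu-1+\vartheta\ge c$. Then $e^{-B^2/(2x)}\le C(x/B^2)^\vartheta$ gives $Z(\nu-1,B^2,A^2)\le CB^{-2\vartheta}$, while $Z(\nu,B^2,A^2)\ge c$.

Since $|r_0|^{-2\vartheta}=T^\vartheta|\ep^*|^{-2\vartheta}$, it remains to show that $|r|\ge c_K|r_0|$ on $\mcg_K$ when $\vartheta>0$. We have
\[
|r|\ge c\,|r_0-M(\beta-\beta_0)|\ge c\,|r_0|/J,
\]
which settles the case $J\le K$. If $T_*\le c_1t_\rho$, then $|r_0|\ge(c_1t_\rho)^{-1/(2\vartheta)}$. For $\vartheta=1$ we have $|\beta-\beta_0|\le Ct_\rho^{-1/2}$. For $1/2\le\vartheta<1$ we have $\ka>2$, so that $|\beta-\beta_0|\le Ct_\rho^{-1}$. In both cases $|r_0|\ge2|M(\beta-\beta_0)|$ if $c_1$ is small enough. This proves \eqref{post2}. At $u=0$ the event $\mcg_K$ is not needed, since $\Psi_{\tz}(v)\le CV$ and $r=r_0$.

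\subsection{Upper bounds}

We prove (b). By \eqref{zrho} it suffices to bound $h(\theta)-h(\tz)$. We will use
\begin{equation}\label{logT}
\rho\log(1+x)\le C+\log(1+x/t_\rho),\qquad x\ge0.
\end{equation}

On the inverse-gamma face, we have $cB_0\le B\le CB_0$, $c\le B_0\le CT_*$ and $A\le C(A_0+t_\rho^{-1/2})$. By \eqref{minB}, $B_0^2/(1+A_0B_0)\le CT_*$. Hence $(1+AB)/(1+A_0B_0)\le C(1+T_*/t_\rho)^{1/2}$. Also $AB-b^\top r\ge0$ and $A_0B_0-b_0^\top r_0\le CV$. Since $\nu+\frac12<0$, \eqref{Z1} gives
\[
h(\theta)-h(\tz)\le C\{V+\log(1+T_*/t_\rho)+\rho\log T_*\}.
\]

On the gamma face, $|r_0|\le CV$ and $B\ge cB_0/J$, where $B_0=|r_0|$. By \eqref{virial},
\[
0\le-\frac{\p\log Z(\nu,B^2,A^2)}{\p\log B}=B^2\av{1/\tv}\le C(1+B).
\]
So $\log Z(\nu,B^2,A^2)-\log Z(\nu,B_0^2,A^2)\le CV(1+\log J)$. Next, $(\nu,A^2)$ differs from $(\nu_0,A_0^2)$ by $O(\rho)$. At $B=B_0$, the corresponding derivatives of $\log Z$ are at most $C\{V+\log(1+1/|r_0|)\}$, again by \eqref{virial}. The other terms of $h$ are $O(V)$. Thus
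\[
h(\theta)-h(\tz)\le C\{V(1+\log J)+\log(1+1/|\ep^*|)+\rho\log(1+T)\}.
\]
On both faces, \eqref{logT} completes the proof of (b).

For (c), let $L^c$ be the log-likelihood ratio of the pair $(v,Y)$. As $e^{L}=E[e^{L^c}\,|\,Y]$, Jensen's inequality gives
\[
E[(e^L-x)_+]\le E[(e^{L^c}-x)_+]\le P_\theta[L^c>\log x].
\]
For the rest of this paragraph, generate the data under $\theta$, with noise $\ep$. Use \eqref{epth} with the roles of $\theta$ and $\tz$ exchanged, together with \eqref{zrho} and \eqref{logT}. Dropping the negative term $-\eta T/2$, we get
\[
L^c\le C\{1+\rho V+(1+|\ep|^2)T/t_\rho\},
\]
where the last term is absent in the interior. Under $\theta$ we have $E_\theta V^2\le C$ and $P_\theta[T>t]\le Ct^{-|\lam|}$. Moreover $t_\rho^{-|\lam|}\le C\rho^2$, because $|\lam-\lam_0|\le m\rho$. Hence $P_\theta[L^c>y]\le C\rho^2y^{-c}$ for large $y$, which proves (c).

\subsection{Individuals with large $T$}

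We prove (d). By \eqref{epth}, $\ep_\theta\to\ep-Mg$. Also $T^{\lam-\lam_0}\to1$ and $z_\rho(u)\to0$.

In case (G), let $\ep\notin\ran M$. Then $\sqrt T\,r\to\ep-Mg$, $TB^2\to a+|\ep-Mg|^2$ and $b^\top r\to0$. By \eqref{Zscale},
\[
Z(\nu,B^2,A^2)=T^{-\nu}Z(\nu,TB^2,A^2/T).
\]
Since $\nu_0<0$, the continuity of $Z$ gives $L(u)\to Q(g,a)$. The same identity at $\nu-1$ gives $\av{1/\tv}/T\to-2\nu_0/|\ep|^2$ when $(g,a)=0$. The limits of the derivatives then follow from \eqref{grad}.

In case (S$_0$), let $\ep\ne0$. Then $r/\sqrt T\to\ep$, $\sqrt T\,b\to Mg$, $B^2/T\to|\ep|^2$ and $TA^2\to a+|Mg|^2$. Both assertions follow in the same way from $Z(\nu,B^2,A^2)=T^\nu Z(\nu,B^2/T,TA^2)$, used at $\nu$ and at $\nu+1<0$.

In case (S), let the limiting design have $b_0\ne0$. Here $T=v$, $r=vb+\sqrt v\,\ep_\theta$ and $\psi=O(1/v)$. Thus
\[
AB\sim v|b|^2,\qquad B/A=v+\sqrt v\,b^\top\ep_\theta/|b|^2+O(1).
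\]
With $\Pi_\theta$ the projection onto $b^\perp$, we have
\[
AB-b^\top r=\frac{\chi A^2+\psi|r|^2+v|b|^2|\Pi_\theta\ep_\theta|^2}{AB+b^\top r}\to\frac{a+|\Pi(\ep-Mg)|^2}2.
\]
At $\tz$ the corresponding limit is $|\Pi\ep|^2/2$. By \eqref{Z2}, all other terms of $h(\theta)-h(\tz)$ vanish in the limit, so $L(u)\to Q(g,a)$. Also by \eqref{Z2}, $\av\tv=B/A+O(1)$. Hence $\av\tv/v\to1$ and $r-b\av\tv=\sqrt v\,\Pi_\theta\ep_\theta+O(1)$. Inserting these in \eqref{grad} gives the limits of the derivatives. \qed

\end{document}
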